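\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\sse}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\es}{\emptyset}
\newcommand{\ve}{\varepsilon}
\newcommand{\s}{{\ast}}
\newcommand{\Uclash}{\mathcal{UHIT}}
\newcommand{\Iuh}{\mathcal{IUH}}
\newcommand{\Niuh}{\mathcal{NIUH}}
\newcommand{\Ws}{\mathcal{S}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\FL}{FL}
\DeclareMathOperator{\NI}{NI}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\mv}{mv}
\DeclareMathOperator{\hex}{hex}

\begin{document}
\pagestyle{headings}

\title{Limits of subsumption-flips for\\ unsatisfiable hitting clause-sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  An unsatisfiable hitting clause-set is a partition of the boolean cube into subcubes. It is \emph{clause-irreducible} if no proper subset of two or more clauses is equivalent to a single clause, and \emph{nfs-irreducible} if this stays true under every series of \emph{nfs-flips}, which exchange two clauses for two others. Kullmann and Zhao reduced their Finiteness Conjecture to the nfs-irreducible case, and showed that this case is empty when the deficiency $k$ (clauses minus variables) is $2$ or $3$.

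  We show how far this method reaches. Nfs-irreducible clause-sets exist for every $k \ge 4$, except possibly for $k=5,7$. For $k \ge 8$ they can have at least $k-5$ variables, while $k+1$ is known to be the maximum for all clause-irreducible clause-sets. Where flips do lead to a reducible clause-set, the number of flips needed in the worst case, for deficiency at most $k$, lies between $2^{\Omega(k)}$ and $2^{O(k \log^2 k)}$. Finally, deciding nfs-irreducibility is PSPACE-complete, although clause-irreducibility is decidable in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A clause-set is \emph{hitting} if any two of its clauses clash. The unsatisfiable hitting clause-sets, forming the class $\Uclash$, are also studied as disjoint tautologies and as subcube partitions; see \cite{FHK} for the various sources. They are ordered by the deficiency $\delta(F) := c(F) - n(F)$, where $c(F)$ counts clauses and $n(F)$ counts variables. The Finiteness Conjecture, in its strong form, says that $F \in \Uclash$ of deficiency $k \ge 2$ has at most $4k-5$ variables, provided that every variable occurs at least twice with each sign. Kullmann and Zhao \cite{KZ} proved the case $k=3$ by two general reductions, and the second of these is our subject.

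The first reduction \cite[Corollary 44]{KZ} leads to the class $\Iuh$ of \emph{clause-irreducible} $F \in \Uclash$: no $F' \subset F$ with $1 < c(F') < c(F)$ is logically equivalent to a clause. The second uses the \emph{nfs-flip}
\begin{displaymath}
  E \cup \set{x}, \ E \cup \set{\overline{x}, y} \quad \leadsto \quad E \cup \set{x, \overline{y}}, \ E \cup \set{y},
\end{displaymath}
where $x,y$ are literals on two different variables outside the clause $E$ (``nfs'' stands for ``nearly full subsumption''). Flips preserve $\Uclash$, $c$ and $n$. An $F \in \Iuh$ is \emph{nfs-reducible} if some series of flips takes it out of $\Iuh$. The remaining elements are \emph{nfs-irreducible}, and they form the class $\Niuh$. By \cite[Corollary 52]{KZ} it suffices to bound the number of variables in $\Niuh$, and by \cite[Lemma 49, Theorem 55]{KZ} we have $\Niuh_{\delta=2} = \Niuh_{\delta=3} = \es$. Two quantities measure how far this approach extends: the size of what is left over, and the number of flips spent.

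\begin{definition}\label{def:main}
  $\NI(k)$ is the supremum of $n(F)$ for $F \in \Niuh_{\delta=k}$. For $F \in \Uclash$ let $\fl(F) \in \NN_0 \cup \set{\infty}$ be the least number of nfs-flips turning $F$ into a clause-reducible clause-set. For $k \ge 2$ let $\FL(k)$ be the supremum of $\fl(F)$ over the nfs-reducible $F \in \Iuh$ with $\delta(F) \le k$.
\end{definition}

The first reduction is by now well understood. Peitl and Szeider \cite{PS} enumerated small elements of $\Iuh$. Filmus et al.\ \cite[Theorems 2.7, 2.19]{FHK} showed that $\Iuh$ is decidable in polynomial time, and that it has elements with $c = 2n-1$ for all $n \ge 3$. That this is optimal was proved recently:
\begin{theorem}[{\cite[Theorem 1.1]{MinMax}}]\label{thm:known}
  Every $F \in \Iuh$ with $n(F) \ge 3$ satisfies $c(F) \ge 2n(F)-1$, that is, $n(F) \le \delta(F)+1$.
\end{theorem}
Together with the first reduction this settles the Finiteness Conjecture, and it gives $\NI(k) \le k+1$. Less is known about the second reduction. A clause-set whose clauses all have the same length admits no flip, so the ``homogeneous'' elements of $\Iuh$ in \cite[Section 2.8]{FHK} are nfs-irreducible. Beyond such examples we know of no lower bound on $\NI(k)$, and of no work on $\FL(k)$ or on the complexity of $\Niuh$. Our results are as follows.
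\begin{enumerate}
\item $\Niuh_{\delta=k} \ne \es$ for $k=4$, $k=6$ and all $k \ge 8$, and
  \begin{displaymath}
    k-5 \le \NI(k) \le k+1 \qquad \text{for } k \ge 8
  \end{displaymath}
  (Theorem \ref{thm:NI}). So for these $k$, passing from $\Iuh$ to $\Niuh$ lowers the maximal number of variables by at most six.
\item Deciding whether $F \in \Iuh$ is nfs-irreducible is PSPACE-complete (Theorem \ref{thm:pspace}).
\item $2^{\Omega(k)} \le \FL(k) \le 2^{O(k \log^2 k)}$, and with $n$ variables $2^{\Omega(2^n)}$ flips can be necessary (Theorem \ref{thm:FL}). In contrast, the series of flips used in \cite[Lemmas 53, 54]{KZ} have at most linear length.
\end{enumerate}
Theorem \ref{thm:known} is used only for the two upper bounds.

The common tool, in Section \ref{sec:hex}, is a gluing operation which yields irreducible clause-sets and confines all flips to prescribed parts of them. Section \ref{sec:many} gives the examples with many variables. In Section \ref{sec:sim} we let flips simulate a Turing machine, and in Section \ref{sec:count} we derive the second and third result.

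\section{Preliminaries}
\label{sec:prelim}

Let $Q_m := \set{0,1}^m$, considered also as a graph. A \textbf{cube} is a word in $\set{0,1,\s}^m$, identified with the set of vertices obtained by filling in the stars. Its dimension is the number of stars, and cubes of dimension $0,1,2$ are \textbf{points}, \textbf{edges} and \textbf{squares}. We identify a clause over the variables $1,\dots,m$ with the cube of its falsifying assignments. Two cubes \textbf{clash} in a coordinate if one has $0$ and the other has $1$ there.

A hitting clause-set is thus a \textbf{packing}, a set of pairwise disjoint cubes, and the elements of $\Uclash$ are the \textbf{partitions}, the packings with union $Q_m$. Here $n(F)$ is the number of coordinates fixed by at least one cube of $F$. For sets $A,B$ of cubes let $A \times B := \set{C \times D : C \in A, D \in B}$, where we omit the braces around a single cube.

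A \textbf{block} of a packing $P$ is a subset with at least two elements whose union is a cube (in \cite{KZ}: a clause-factor with at least two clauses). A partition is clause-irreducible iff it has no block other than itself. We constantly use that \emph{an element of $P$ which meets the union of a block belongs to that block}.

Two cubes form an \textbf{nfs-pair} iff they clash in exactly one coordinate, and the star positions of one are those of the other plus one more. The \textbf{flip} cuts the larger cube in half along this additional position, and merges the half adjacent to the smaller cube with that cube. (In logic minimisation this move is known as ``reshaping'' \cite{MINI}.) It preserves the union and the two dimensions. For example, a point $v$ and a disjoint edge $\set{v',v''}$ with $v$ adjacent to $v'$ become the edge $\set{v,v'}$ and the point $v''$; we say that the point \textbf{slides} to $v''$.

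\begin{definition}\label{def:bd}
  For a packing $P$, the \textbf{block distance} $\bd(P) \in \NN_0 \cup \set{\infty}$ is the least number of flips turning $P$ into a packing which has a block.
\end{definition}

\begin{example}\label{exp:stable}
  A set of points of equal parity has no nfs-pair and no block, and so has block distance $\infty$. A packing whose cubes have pairwise different dimensions has no block, since a sum of two or more different powers of $2$ is not a power of $2$. Flips preserve the dimensions, so again the block distance is $\infty$. This applies to
  \begin{displaymath}
    D_j := \set{1^{i-1} 0\, \s^{j-i} : 1 \le i \le j},
  \end{displaymath}
  a packing of $j$ cubes with union $Q_j \sm \set{1^j}$.
\end{example}

\section{Gluing along a hexagon}
\label{sec:hex}

Removing the \textbf{poles} $000$ and $111$ from $Q_3$ leaves an induced $6$-cycle, the \textbf{hexagon}. Its two perfect matchings are
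\begin{displaymath}
  M_0 := \set{\s01,\ 1\s0,\ 01\s}, \qquad M_1 := \set{\s10,\ 0\s1,\ 10\s}.
\end{displaymath}
Two different edges of the hexagon with the same star position clash twice. Each $M_\ve$ together with the poles is a copy of the clause-set $\mathcal{F}_3$ of \cite{KZ}. The ``merging'' of \cite[Lemma 2.18]{FHK} lets one new variable choose between two partitions. We let an arbitrary boolean function choose between these two copies.

\begin{lemma}\label{lem:layers}
  Let $Q_m$ be the disjoint union of nonempty sets $X_0, X_1$. For $\ve \in \set{0,1}$ and $e \in M_\ve$ let $P_e$ be a packing of cubes contained in $X_\ve$. Then
  \begin{displaymath}
    P := \set{\s^m 000,\ \s^m 111} \cup \bigcup_{e \in M_0 \cup M_1} P_e \times e
  \end{displaymath}
  is a packing in $Q_{m+3}$. Calling the six sets $P_e \times e$ its \textbf{layers}, we have:
  \begin{enumerate}
  \item Every nfs-pair of $P$ lies in one layer.
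  \item Every block of $P$ lies in one layer or has union $Q_{m+3}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Different edges of one matching are disjoint, and so are $X_0$ and $X_1$. Thus $P$ is a packing.

  For Part 1 consider $C \times g$ and $C' \times g'$ in $P$ with $g \ne g'$. If $g,g'$ are poles, then there are three clashes. If both are edges, then the sets of star positions are incomparable or there are at least two clashes. If $g$ is a pole and $g'$ is an edge, then the sets of star positions are incomparable, since $C = Q_m \ne C'$.

  For Part 2 consider a block with union $Y \times Z$, where $Z \sse Q_3$. If $Z$ contains no pole, then $Z$ is a cube inside the hexagon which contains an edge $e$. So $Z = e$, and the block lies in the layer of $e$. If $Z$ contains a pole, then $Y = Q_m$. Since the block has a second element, $Z$ has positive dimension, and so contains a vertex $v$ of the hexagon. For $x \in X_\ve$, the vertex $(x,v)$ can only be covered from the layer of the $M_\ve$-edge at $v$. Hence $Z$ contains both hexagon edges at $v$. Repeating this around the hexagon gives $Z = Q_3$. \qed
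\end{proof}

\begin{definition}\label{def:hex}
  For a partition of $Q_m$, split into two nonempty sets $A, B$ of cubes, let $\hex(A,B) := \set{\s^m 000,\ \s^m 111} \cup (A \times M_0) \cup (B \times M_1)$.
\end{definition}
This is a partition of $Q_{m+3}$ with $3(c(A)+c(B))+2$ cubes. By Lemma \ref{lem:layers}, a series of flips acts separately on the three copies of $A$ and the three copies of $B$, and the result is clause-reducible iff one of these six packings has a block. Therefore:
\begin{corollary}\label{cor:hex}
  $\fl(\hex(A,B)) = \min(\bd(A), \bd(B))$.
\end{corollary}

\begin{example}\label{exp:small}
  The packing $M_0$ has no nfs-pair and no block. With Example \ref{exp:stable} we obtain the following elements of $\Niuh$:
  \begin{displaymath}
    \begin{array}{l@{\qquad}c@{\qquad}c@{\qquad}c}
      F & n(F) & c(F) & \delta(F)\\ \hline
      \hex(D_j, \set{1^j}),\ j \ge 1 & j+3 & 3j+5 & 2j+2\\
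      \hex(\set{00,11}, \set{01,10}) & 5 & 14 & 9\\
      \hex(\set{000,111}, M_0) & 6 & 17 & 11
    \end{array}
  \end{displaymath}
  The smallest is $W := \hex(\set{0},\set{1})$, which consists of eight edges of $Q_4$ and has deficiency $4$. The clause-set $W$ itself is not new, since all elements of $\Iuh$ with four variables were enumerated in \cite{PS}.
\end{example}

Gluing twice, we can complete any packing to a partition without changing the number of flips needed.
\begin{lemma}\label{lem:completion}
  For every nonempty packing $P$ in $Q_m$, $m \ge 1$, one can compute in time $2^{O(m)}$ a partition $F$ of $Q_{m+7}$ with $\fl(F) = \bd(P)$.
\end{lemma}
\begin{proof}
  Append a $0$ to every cube of $P$, which does not change $\bd(P)$. Let $Z_\ve$ be the set of points of $Q_{m+1}$ which have parity $\ve$ and are not covered by $P$. Both $Z_0$ and $Z_1$ are nonempty. Split the partition $\hex(P \cup Z_0, Z_1)$ into $A := P \times M_0$ and the rest $B$. Neither $A$ nor $B$ covers $Q_{m+4}$. So by Lemma \ref{lem:layers} their nfs-pairs and blocks lie in single layers, and this remains true after flips. The layers of $A$ are copies of $P$, whence $\bd(A) = \bd(P)$. The layers of $B$ are copies of $Z_0$ or $Z_1$, whence $\bd(B) = \infty$. Now apply Corollary \ref{cor:hex} to $F := \hex(A,B)$. \qed
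\end{proof}

\section{Nfs-irreducible clause-sets with many variables}
\label{sec:many}

The first family in Example \ref{exp:small} contains three copies of $D_j$, and so pays three clauses per variable. To come close to Theorem \ref{thm:known} we must manage with two copies. We attach them to the edges $s := 0\s01$ and $t := 01\s0$ of $W$. The set $s \cup t$ is the induced path
\begin{displaymath}
  0001,\quad 0101,\quad 0100,\quad 0110,
\end{displaymath}
with ends $p := 0001$, $p' := 0110$ and middle edge $b := 010\s$. In $Q_4 \times Q_3$ let
\begin{displaymath}
  G := (\set{s,t} \times \set{000,111}) \ \cup\ (\set{p,p'} \times M_0) \ \cup\ (b \times M_1).
\end{displaymath}
This is a packing of ten edges and three squares, with union $(s \cup t) \times Q_3$.

\begin{lemma}\label{lem:G}
  $G$ has no nfs-pair and no block.
\end{lemma}
\begin{proof}
  An nfs-pair would consist of a square $b \times e$, $e \in M_1$, and an edge whose star is among the stars of that square. The star positions of $s,t,b$ are different, so the edge is $p \times e'$ or $p' \times e'$, where $e' \in M_0$ has the same star position as $e$. But then $e$ and $e'$ clash twice.

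  Assume that a block has union $Y \times Z$, where $Z \sse Q_3$. As $Y \sse s \cup t$, the cube $Y$ has dimension at most $1$. If $Z$ contains a pole, then $Y \in \set{s,t}$, and $Z$ also contains a vertex of the hexagon. Both $s$ and $t$ meet $b$, so $Y \times Z$ meets an element of $b \times M_1$. This gives $b \sse Y$, which is false. If $Z$ contains no pole, then $Z$ is an edge of the hexagon. The only candidate for the block is then $\set{p,p'} \times Z$, but $p,p'$ are not adjacent. \qed
\end{proof}

\begin{definition}\label{def:L}
  For $j \ge 1$ let $R := W \sm \set{s,t}$ and
  \begin{displaymath}
    L_j := (D_j \times \set{s,t} \times \s^3) \ \cup\ (1^j \times G) \ \cup\ (\s^j \times R \times \s^3).
  \end{displaymath}
  The cubes in these three sets are said to be of the first, second and third kind.
\end{definition}
$L_j$ is a partition of $Q_j \times Q_4 \times Q_3$. We have $n(L_j) = j+7$ and $c(L_j) = 2j+13+6$, and thus $\delta(L_j) = j+12$.

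\begin{lemma}\label{lem:L}
  $L_j \in \Niuh$ for all $j \ge 1$.
\end{lemma}
\begin{proof}
  Let $\mathcal{L}$ be the set of partitions obtained from $L_j$ by replacing the cubes of the first kind with $(D \times s \times \s^3) \cup (D' \times t \times \s^3)$, where each of $D,D'$ is a packing with union $Q_j \sm \set{1^j}$ and with pairwise different dimensions. We show that $\mathcal{L}$ is closed under flips, and that every $L \in \mathcal{L}$ is clause-irreducible.

  Cubes of the second kind have dimension at most $2$, and all others have dimension at least $4$. So by Lemma \ref{lem:G} no cube of the second kind is in an nfs-pair. The other cubes have an edge of $W$ as their middle component. Two different edges of $W$ have different star positions or clash three times, and hence the cubes of an nfs-pair have the same middle component. So every flip is a flip of $D$ or of $D'$, and stays within $\mathcal{L}$.

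  Now consider a block of $L$ with union $X \times Y \times Z \sse Q_j \times Q_4 \times Q_3$. Assume first that $Y$ meets some $r \in R$. Then the block contains $\s^j \times r \times \s^3$, and so $X = Q_j$ and $Z = Q_3$. Every edge of $W$ is the middle component of a cube of $L$, and is therefore contained in $Y$ or disjoint from $Y$. Moreover $Y \ne r$, since the block has a second element. As $W$ is clause-irreducible, we get $Y = Q_4$, and the block is $L$.

  It remains to exclude $Y \sse s \cup t$. In this case the block has no cube of the third kind. If $1^j \notin X$, then all its cubes are of the first kind, with middle component $Y \in \set{s,t}$. They have pairwise different dimensions, which is impossible by Example \ref{exp:stable}. If $1^j \in X$, then $Y \times Z$ is a union of elements of $G$, and so $Y \times Z \in G$ by Lemma \ref{lem:G}. Then $Z \ne Q_3$, so the block has no cube of the first kind either. It consists of the single cube $1^j \times Y \times Z$, a contradiction. \qed
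\end{proof}

\begin{theorem}\label{thm:NI}
  $\Niuh_{\delta=k} \ne \es$ for $k \in \set{4,6}$ and for all $k \ge 8$. For $k \ge 8$ we have $k-5 \le \NI(k) \le k+1$.
\end{theorem}
\begin{proof}
  For $k \ge 13$ the clause-set $L_{k-12}$ has deficiency $k$ and $k-5$ variables. For $k = 4,6,8,9,10,11,12$, Example \ref{exp:small} provides $4,5,6,5,7,6,8$ variables respectively. The upper bound is Theorem \ref{thm:known}. \qed
\end{proof}

\section{Simulating computations by flips}
\label{sec:sim}

By Lemma \ref{lem:completion}, to make $\fl(F)$ large it suffices to find packings of large block distance. Since the completion has size exponential in the dimension, a machine with $N$ tape cells has to fit into dimension $\log_2 N + O(1)$.

\subsection{Word systems}
\label{sec:words}

\begin{definition}\label{def:words}
  A \textbf{word system} $\Ws$ of length $N \ge 1$ over a finite alphabet $\Sigma$ consists of relations $E_0,\dots,E_{N-1} \sse \Sigma^2$ and an admissible start word $w$. Here $u = u_0 \dots u_N \in \Sigma^{N+1}$ is \textbf{admissible} if $(u_i,u_{i+1}) \in E_i$ for all $i < N$. A \textbf{move} leads from one admissible word to another by changing one letter. By $\mv(\Ws) \in \NN \cup \set{\infty}$ we denote the least number of moves from $w$ to a word $u$ with $u_0 \ne w_0$.
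\end{definition}

The next lemma is a variant of a theorem of Wrochna \cite[Theorem 3]{Wrochna}. We follow his proof, which in turn uses the idea of symmetric computation \cite{LP}. We give the details because our target condition differs, and because we need to count moves.

\begin{lemma}\label{lem:words}
  There is a finite alphabet $\Sigma$ with the following properties.
  \begin{enumerate}
  \item Deciding $\mv(\Ws) < \infty$ for word systems over $\Sigma$ is PSPACE-hard.
  \item For every $N \ge 4$ there is a word system of length $N$ over $\Sigma$ such that $2^{N-3} \le \mv(\Ws) < \infty$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Fix a deterministic one-tape Turing machine which moves its head in every step, never writes the tape symbol $\vdash$, and halts on reading it. A configuration is a word of length $N$ in which exactly one letter, the head letter, carries a state, and whose first cell holds $\vdash$. It is \emph{final} if the head is on the first cell. Fix a non-final start configuration, and let $T \le \infty$ be the number of steps after which its run becomes final. Every configuration has at most one successor, and final ones have none. So on a simple undirected path to a final configuration all steps point forwards, by induction from the last step. Hence $T$ is also the undirected distance from the start to the final configurations.

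  A step to the right applies a rule $r\colon \alpha\beta \to \alpha'\beta'$ to two adjacent cells, where $\alpha$ and $\beta'$ are the head letters. With new letters $r_1,r_2$ we replace it by the four \emph{symmetric rules}
  \begin{displaymath}
    \alpha\beta \leftrightarrow r_1\beta \leftrightarrow r_1r_2 \leftrightarrow \alpha' r_2 \leftrightarrow \alpha'\beta',
  \end{displaymath}
  each changing one letter. Steps to the left are treated in mirror image. The three intermediate words contain no head letter, so only the two displayed rules apply to each of them. Thus the symmetric rules generate the undirected configuration graph, with every step subdivided into four. The first letter differs from $\vdash$ only in final configurations and within steps leading to them. So it can be changed iff $T < \infty$, and this takes at least $4(T-1)$ rule applications.

  Add a letter $\#$ which occurs in no rule. Let $\Sigma$ consist of the pairs $(A,B)$ of sets of letters such that $A \times B$ is a single word or consists of the two sides of a symmetric rule. Declare $u_0 \dots u_N$, with $u_i = (A_i,B_i)$, admissible iff $A_0 = B_N = \set{\#}$ and $B_{i-1} \cap A_i \ne \es$ for $1 \le i \le N$. A \emph{reading} of $u$ is a word $\gamma_1 \dots \gamma_N$ with $\gamma_i \in B_{i-1} \cap A_i$, and we put $\gamma_0 := \gamma_{N+1} := \#$. Note that $u_0 = (\set{\#},\set{\gamma_1})$. The \emph{code} of $\gamma$ is given by $u_i := (\set{\gamma_i},\set{\gamma_{i+1}})$. Let $w$ be the code of the start configuration.

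  A rule application $\gamma_i\gamma_{i+1} \leftrightarrow \gamma_i\eta$ is simulated on codes by three moves: add $\eta$ to $B_i$, replace $A_{i+1}$ by $\set{\eta}$, and replace $B_i$ by $\set{\eta}$. A change of the left letter is symmetric. Conversely, consider a move at position $i$, and a reading $\gamma$ before the move. After the move there is a reading $\gamma'$ which differs from $\gamma$ at most in the cells $i$ and $i+1$. If $\gamma'_i \ne \gamma_i$, then $\gamma_{i-1}\gamma_i$ and $\gamma_{i-1}\gamma'_i$ both lie in the unchanged set $A_{i-1} \times B_{i-1}$, and so are the two sides of a rule. The same holds for cell $i+1$, using $A_{i+1} \times B_{i+1}$. So a move amounts to at most two rule applications. Altogether $\mv(\Ws) < \infty$ iff $T < \infty$, and $\mv(\Ws) \ge 2(T-1)$.

  For Part 1 take a polynomial-space machine for a PSPACE-complete language, on a sufficiently padded tape, which visits the first cell iff it accepts. For Part 2 take a machine which runs a counter of $N-3$ bits between two end markers until overflow, and then visits the first cell. Then $2^{N-3} \le T < \infty$. The union of the two alphabets serves for both parts. \qed
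\end{proof}

\subsection{Spiders and ladders}
\label{sec:spiders}

We represent each letter of a word by a matching in a tree, which is changed by sliding points. Each forbidden pair of letters is represented by a square, which immobilises a matching edge in one of two neighbouring trees. These squares play the role of the oriented edges in the constraint logic of Hearn and Demaine \cite{HD}.

Fix a word system $\Ws$ of length $N$ over $\Sigma$. Let $q := \abs{\Sigma}$ and $\Pi := \Sigma \times \Sigma \times \set{0,1}$. We use $d := 4q^2+3$ coordinates, named $a,h,z$ and $\pi,\hat\pi$ for $\pi \in \Pi$, and we write vertices of $Q_d$ as sets of coordinates. The \textbf{port} $\pi$ is the edge joining $\set{\pi,a}$ and $\set{\pi}$. Different ports are disjoint and non-adjacent.

For $\ve \in \set{0,1}$ we define the \textbf{spider} $S_\ve \sse Q_d$. It has the \textbf{hub} $\set{h}$ and one \textbf{leg} for each $\sigma \in \Sigma$. To define leg $\sigma$, list the triples $(\sigma,\tau,\ve)$ and $(\tau,\sigma,1-\ve)$, for $\tau \in \Sigma$, as $\pi_1,\dots,\pi_{2q}$, and let $\pi_0 := h$. The leg starts at the hub, runs for $j = 1,\dots,2q$ through
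\begin{displaymath}
  \set{\pi_{j-1},\hat\pi_j},\quad \set{\hat\pi_j},\quad \set{\hat\pi_j,a},\quad \set{\pi_j,\hat\pi_j,a},\quad \set{\pi_j,a},\quad \set{\pi_j},
\end{displaymath}
and ends in $\set{\pi_{2q},z}$. We number its vertices $v_0, v_1, \dots, v_{12q+1}$, where $v_0$ is the hub, and call them even or odd according to their index. The ports on the leg are the edges $v_{6j-1}v_{6j}$.

For fixed $\ve$ the $q$ lists partition $\Pi$. So every port lies on exactly one leg of $S_\ve$, and the legs share only the hub. Moreover $S_\ve$ is an \emph{induced} tree of $Q_d$. Indeed, the odd vertices have two elements, while the even vertices are the sets $\set{h}$, $\set{\pi}$, $\set{\hat\pi}$ and $\set{\pi,\hat\pi,a}$; and the only even vertices which contain, or are contained in, a given odd vertex are its neighbours on its leg.

Let $\pi^* := (w_0,w_0,1)$, whose port lies on leg $w_0$ of $S_0$. Let $J$ be the induced path $\set{\pi^*,\hat\pi^*,a}$, $\set{\pi^*,a}$, $\set{\pi^*}$, $\set{\pi^*,z}$, whose middle edge is the port $\pi^*$.

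Now let $x_{-2},x_{-1},x_0,\dots,x_{2N}$ be an induced path in some $Q_l$. We define $U \sse Q_l \times Q_d$ by its slices over these vertices, all other slices being empty:
\begin{itemize}
\item over $x_{2i}$, $0 \le i \le N$, lies a copy of $S_{i \bmod 2}$, called spider $i$;
\item over $x_{2i+1}$, $0 \le i < N$, lie the ports $(\sigma,\tau,i \bmod 2)$ with $(\sigma,\tau) \notin E_i$;
\item over $x_{-1}$ lies the port $\pi^*$, and over $x_{-2}$ lies $J$.
\end{itemize}
A port over $x_j$, $j$ odd, forms a \textbf{ladder} together with its copies over $x_{j-1}$ and $x_{j+1}$, which are the \textbf{ends} of the ladder. A ladder contains two squares, one for each end. The ladder for $(\sigma,\tau) \notin E_i$ has one end on leg $\sigma$ of spider $i$ and the other on leg $\tau$ of spider $i+1$. The ladder through the slice over $x_{-1}$ is the \textbf{exit ladder}. The ladders are pairwise disjoint, because the last component of the triples alternates along the path.

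\emph{The only cubes of dimension at least $2$ inside $U$ are the squares of the ladders.} To see this, let $Y \times Z \sse U$ be a cube. Since the path is induced, $Y$ is one of its vertices or edges. In the first case $Z$ lies in a slice, which is an induced forest, and so has dimension at most $1$. In the second case $Z$ lies in a slice of odd index, and hence inside a port.

\begin{definition}\label{def:state}
  A \textbf{state} chooses in each spider a matching which covers all even vertices, and for each ladder one end, which the ladder \textbf{holds}. The exit ladder must hold its end in $J$, and every other held end must belong to the matching of its spider. We identify the state with the following packing, whose union is $U$:
  \begin{itemize}
  \item for each ladder, the square containing the held end;
  \item the matching edges which are not held;
  \item as points, the unmatched spider vertices and the two end vertices of $J$.
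  \end{itemize}
  In spider $i$, the leg $u_i$ into which the hub is matched is \textbf{selected}, and $u_0 \dots u_N$ is the \textbf{word} of the state.
\end{definition}

On a selected leg the matching is forced to be $v_0v_1, v_2v_3, \dots, v_{12q}v_{12q+1}$, and so it contains no port. Thus no ladder has both ends on selected legs, which means that \emph{the word of a state is admissible}. An unselected leg carries exactly one point $v_{2r+1}$, and its matching edges are
\begin{displaymath}
  v_1v_2,\ \dots,\ v_{2r-1}v_{2r}, \qquad v_{2r+2}v_{2r+3},\ \dots,\ v_{12q}v_{12q+1}.
\end{displaymath}
Call a state \textbf{relaxed} if on all unselected legs this point is $v_{12q+1}$. Then all ports on unselected legs are matching edges. The matching edges beyond the point are not ports, and so are not held. Hence sliding the points outwards turns every state into a relaxed state with the same word.

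\begin{lemma}\label{lem:states}
  States have the following properties.
  \begin{enumerate}
  \item A state has no block.
  \item A flip of a state yields a state whose word differs in at most one letter, with one exception: the \textbf{exit flip}, between the square of the exit ladder and the port $\pi^*$ of spider $0$. It is available iff this port is a matching edge.
  \item If a move leads from $u$ to $u'$, then from every state with word $u$ some state with word $u'$ can be reached by flips.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Part 1: The union of a block would be an edge or a square of a ladder. No two points of a state are adjacent: those in one spider are odd, the end vertices of $J$ have distance $3$, and different slices of even index are non-adjacent. So the union is not an edge. Either square of a ladder meets the square which the state has in that ladder. The block would contain the latter, leaving no room for a second element.

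  Part 2: An nfs-pair consists of a point and an edge, or of an edge and a square. In the first case both lie in the same spider. The point is odd, and the flip matches it to the even vertex of the edge. So all even vertices stay matched, no held edge is touched, and only this spider can change its selected leg. In the second case the flip creates a square inside $U$ which overlaps the old square and differs from it. This is the other square of the same ladder. So the edge was the end not held, and the flip just exchanges the roles of the two ends. The result is a state unless the ladder is the exit ladder. Conversely, this flip is available whenever the end not held is a matching edge, since no other ladder contains that edge.

  Part 3: Let the move change $u_i$ to $\sigma$. First relax the state. Consider a ladder which holds an end on leg $\sigma$ of spider $i$. Its other end lies in spider $i-1$ or $i+1$, where $u'$ agrees with $u$. Since $u'$ is admissible, that end is on an unselected leg. So it is a matching edge, and one flip lets the ladder hold it instead. After doing this for all such ladders, no edge of leg $\sigma$ is held. Now slide the point of this leg to $v_1$, and flip it with the matching edge at the hub, which is not a port. This selects leg $\sigma$. \qed
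\end{proof}

\begin{lemma}\label{lem:sim}
  Fix $\Sigma$. From a word system $\Ws$ of length $N$ over $\Sigma$ and an induced path with $2N+3$ vertices in $Q_l$, one can compute in time $2^{O(l)}$ a partition $F \in \Iuh$ of $Q_{l+d+7}$, such that $\fl(F) \ge \mv(\Ws)$, and $\fl(F) < \infty$ iff $\mv(\Ws) < \infty$.
\end{lemma}
\begin{proof}
  Since $w$ is admissible, there is a relaxed state $P$ with word $w$: let each ladder other than the exit ladder hold an end on an unselected leg.

  By Parts 1 and 2 of Lemma \ref{lem:states}, a series of flips from $P$ to a packing with a block runs through states until it performs the exit flip. At that moment the port $\pi^*$ is a matching edge of spider $0$, and so leg $w_0$ is not selected. The words of the states passed are admissible, and change by at most one letter per flip. Hence $\bd(P) \ge \mv(\Ws)$.

  If $\mv(\Ws) < \infty$, then by Part 3 we can reach a relaxed state with $u_0 \ne w_0$, where the exit flip is available. After it, $J$ is partitioned into a point, an edge and a point. One slide makes the two points adjacent, and they form a block. So $\bd(P) < \infty$.

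  Now take $F$ from Lemma \ref{lem:completion}. It is clause-irreducible, since $\fl(F) = \bd(P) \ge 1$. \qed
\end{proof}

\section{The complexity of nfs-reducibility}
\label{sec:count}

\begin{theorem}\label{thm:pspace}
  Deciding whether a given $F \in \Iuh$ is nfs-irreducible is PSPACE-complete.
\end{theorem}
\begin{proof}
  As PSPACE is closed under complementation, we consider nfs-reducibility. A nondeterministic machine can apply flips one after another, storing only the current clause-set, and then guess a block other than the whole clause-set. It verifies the block by comparing the total size of its elements with the size of the smallest cube containing them. By Savitch's theorem the problem is in PSPACE.

  Hardness follows from Lemmas \ref{lem:words} and \ref{lem:sim}, once we can compute a suitable induced path with $l = O(\log N)$. If $g_0,g_1,\dots$ is a Gray code of $Q_r$, then
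  \begin{displaymath}
    (g_0,g_0),\ (g_1,g_0),\ (g_1,g_1),\ (g_2,g_1),\ (g_2,g_2),\ \dots
  \end{displaymath}
  is a path with $2^{r+1}-1$ vertices in $Q_{2r}$. It is induced, since parities alternate and $(g_{i+1},g_i)$ is adjacent to $(g,g)$ only for $g \in \set{g_i,g_{i+1}}$. \qed
\end{proof}

For the upper bound on $\FL(k)$ we count partitions. The obvious estimate $3^{nc}$ would give only $2^{O(k^2)}$. We improve it by encoding each cube with a short fingerprint, in the manner of the halving arguments of learning theory.

\begin{lemma}\label{lem:count}
  $Q_n$ has at most $(4n+1)^{c \log_{3/2} c}$ partitions into $c$ cubes.
\end{lemma}
\begin{proof}
  List the cubes of a partition by non-increasing size. Each of them fills at least a fraction $1/c$ of the set not covered by its predecessors. So it suffices to show that a nonempty $X \sse Q_n$ contains at most $(4n+1)^{\log_{3/2} c}$ cubes $C$ with $\abs{C} \ge \abs{X}/c$.

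  Let $g(X)$ be the cube which has $\ve \in \set{0,1}$ in position $i$ if more than two thirds of the elements of $X$ have $x_i = \ve$, and which has $\s$ in the remaining positions. As long as $C \ne g(X)$, choose a position $i$ where they differ, and proceed as follows.
  \begin{enumerate}
  \item If $C_i = \ve \ne \s$, then at most two thirds of $X$ have $x_i = \ve$. Intersect $X$ with $\set{x : x_i = \ve}$.
  \item If $C_i = \s$ and $g(X)_i = 1-\ve$, then less than one third of $X$ has $x_i = \ve$. Intersect both $X$ and $C$ with $\set{x : x_i = \ve}$.
  \end{enumerate}
  Each step preserves $C \sse X$ and multiplies $\abs{C}/\abs{X}$ by at least $3/2$. So there are at most $\log_{3/2} c$ steps. Record for each step $i$, $\ve$ and the case, which makes $4n$ possibilities per step. The record and the initial $X$ determine the final $X$, and thus the final $C = g(X)$. Restoring the stars removed in steps of the second case recovers the initial $C$. \qed
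\end{proof}

For the lower bound we use the ``snake-in-the-box'' theorem \cite{Evdokimov,AK}: there is a constant $\lambda > 0$ such that every $Q_l$ contains an induced path with at least $\lambda 2^l$ vertices.

\begin{theorem}\label{thm:FL}
  There is $\alpha > 0$ such that for all sufficiently large $m$ there is an nfs-reducible $F \in \Iuh$ with $n(F) \le m$ and $\fl(F) \ge 2^{\alpha 2^m}$. Furthermore
  \begin{displaymath}
    2^{\Omega(k)} \le \FL(k) \le 2^{O(k \log^2 k)}.
  \end{displaymath}
\end{theorem}
\begin{proof}
  Take $\Sigma$ from Lemma \ref{lem:words}, so that $d$ is a constant. Let $l := m-d-7$ and $N := \lfloor (\lambda 2^l - 3)/2 \rfloor = \Omega(2^m)$. Part 2 of Lemma \ref{lem:words} and Lemma \ref{lem:sim} yield a partition $F \in \Iuh$ of $Q_m$ with $2^{N-3} \le \fl(F) < \infty$. This is the first assertion. Since $\delta(F) \le c(F) \le 2^m$, the choice $m := \lfloor \log_2 k \rfloor$ gives $\FL(k) \ge 2^{\alpha k/2}$ for large $k$.

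  For the upper bound let $F \in \Iuh$ be nfs-reducible with $\delta(F) \le k$, where $k \ge 2$. By Theorem \ref{thm:known} we have $n(F) \le k+1$, and so $c(F) \le 2k+1$. A shortest series of flips visits pairwise different partitions of $Q_{n(F)}$ into $c(F)$ cubes. By Lemma \ref{lem:count} there are at most $2^{O(k \log^2 k)}$ of these. \qed
\end{proof}

\section{Conclusion and outlook}
\label{sec:concl}

The elimination of all clause-irreducible cases by flips, achieved in \cite{KZ} for deficiencies $2$ and $3$, fails at deficiency $4$. For larger deficiencies we found three limits of the method:
\begin{itemize}
\item For $k \ge 8$, flips lower the maximal number of variables by at most six (Theorem \ref{thm:NI}).
\item Unless $\mathrm{NP} = \mathrm{PSPACE}$, neither nfs-reducibility nor nfs-irreducibility has polynomial-size certificates checkable in polynomial time (Theorem \ref{thm:pspace}).
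\item Where flips succeed, $2^{k^{1+o(1)}}$ of them are needed in the worst case (Theorem \ref{thm:FL}).
\end{itemize}
We have not decided whether $\Niuh_{\delta=5}$ and $\Niuh_{\delta=7}$ are empty; by Theorem \ref{thm:known} these are finite problems, on at most $6$ and $8$ variables. It is also open whether $\NI(k) = k-5$ for large $k$, and where between $k$ and $k \log^2 k$ the order of $\log \FL(k)$ lies.

\end{document}
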